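\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathcal D}
\allowdisplaybreaks

\begin{document}
\title{Worst-Case Sample Complexity of\\ Composite Quantum Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many copies of a $d$-dimensional quantum state are needed to decide, with error $\delta=e^{-L}$, between two uncertainty sets whose mutual fidelity is at most $f$. Existing upper and lower bounds agree only when the dimension is treated as a constant. For $f\ge1/2$ and $d$ above a universal constant, we show that the hardest pair of sets requires $[L+\Theta(d^2\ln(2+L/d^2))]/\ln(1/f)$ copies. The leading coefficient is exact and the hidden constants are universal. At fixed dimension, we determine the coefficient of $\ln L$ to within $1$. For $f\le1/2$, we show that $O(1+d^2f^4)$ copies suffice at constant error, which is optimal up to a factor $\ln(1/f)$, and we give matching bounds whenever $L\ge d^2f^4$. The main tool is a fidelity inequality for mixtures of tensor powers, which reduces the known prefactor $n^{d^2-1}$ to $n^{(d^2-1)/4}$.
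\end{abstract}

\section{Introduction}
In binary quantum hypothesis testing (QHT), one measures $n$ copies of a state in order to choose between two hypotheses about it. The problem is \emph{composite} if the hypotheses are sets of states $\D_1$ and $\D_2$, called uncertainty sets. State verification, rank testing and every other two-outcome promise problem about a quantum state have this form.

Much of the literature concerns error exponents. For two single states, the symmetric exponent is the quantum Chernoff distance \cite{Aud07,NS09}. For composite hypotheses, exponents can differ from their worst pairwise values \cite{BBH21,MSW22}, and recent work has identified them in several asymmetric problems \cite{HF26,FVK26}. An exponent does not say how many copies are needed before the exponential decay begins.

That question is addressed by the \emph{sample complexity} $n^*(\delta)$, the least number of copies that gives error at most $\delta$. Suppose that the largest fidelity between a state of $\D_1$ and a state of $\D_2$ is $f$, and write
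\[
L:=\ln(1/\delta),\qquad \ell:=\ln(1/f).
\]
For single states, $n^*(\delta)=\Theta(1+L/\ell)$ \cite{Cheng25}. Simpson, Palias and Jose \cite{SPJ26} extended the lower bound $\Omega(L/\ell)$ to sets. They proved the upper bound $\lceil(L+\ln m)/\ell\rceil$ for sets of $m$ states, and an upper bound of about $(2L+2d^2\ln\frac1{1-\sqrt f})/\ell$ for arbitrary sets in large dimension $d$. Another route is to estimate the state and choose the nearer set. With the optimal tomography algorithm of Pelecanos, Spilecki, Tang and Wright \cite[Theorem 1.3]{PSTW25}, this takes $O((d^2+L)/(1-f))$ copies. The tomography bound loses a constant factor on $L$ and does not improve as $f\to0$. The lower bound does not depend on $d$ or $m$ at all.

This paper studies the \textbf{worst-case sample complexity} $N_d(f,\delta)$ over all such pairs of sets, as a joint function of $d$, $f$ and $\delta$. First, for $f\ge1/2$ and $d$ above a universal constant, we prove that
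\begin{equation}\label{eq:intro}
N_d(f,\delta)=\frac{L+\Theta\bigl(d^2\ln(2+L/d^2)\bigr)}{\ell}
\end{equation}
with universal constants (Theorem~\ref{th:high}). If the states of just one of the sets have rank at most $r$, the formula holds with $rd$ in place of $d^2$. For sets of at most $m$ states, the answer is $\Theta((L+\min\{\ln m,d^2\})/\ell)$ (Theorem~\ref{th:finite}). Second, for $f\le1/2$ we show that the role of $d^2$ is taken by $d^2f^4$ (Theorem~\ref{th:low}). For example, any two sets with $f\le d^{-1/4}$ can be distinguished at constant error with $O(d)$ copies, whereas tomography takes order $d^2$. In this range of $f$ our bounds on $N_d$ match when $L\ge d^2f^4$, and otherwise they leave a factor $O(\ln(1/f))$ open. Third, at fixed dimension we place the coefficient of $\ln L$ in \eqref{eq:intro} between $(d^2-5)/4$ and $(d^2-1)/4$ (Theorem~\ref{th:second}).

\section{Problem Setting}
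\subsection{Notation}
We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Hilbert--Schmidt and operator norms, and $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1$ for the fidelity. For $A,B\succeq0$, the Helstrom error is
\[
\err(A,B):=\tfrac14\bigl(\tr A+\tr B-\|A-B\|_1\bigr).
\]
It is nonnegative, homogeneous and additive over direct sums, and it does not decrease under a channel. Constants in $O,\Omega,\Theta$ are universal unless subscripts or the text say otherwise. We use the standard fact that the unit ball of a real normed space of dimension $k$ contains a $\xi$-net with at most $(1+2/\xi)^k$ points.

\subsection{Composite Quantum Hypothesis Testing}
Let $\D_1,\D_2$ be nonempty compact sets of states on $\C^d$, and let $F_{\max}:=\max_{\rho_i\in\D_i}F(\rho_1,\rho_2)$. With equal priors, the min-max error probability and the sample complexity are
\[
P_n:=\min_{0\preceq\Pi\preceq I}\ \max_{\rho_i\in\D_i}\tfrac12\bigl(\tr((I-\Pi)\rho_1^{\otimes n})+\tr(\Pi\rho_2^{\otimes n})\bigr),\qquad
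n^*(\delta):=\inf\{n\ge1:P_n\le\delta\}.
\]
We set $P_0:=1/2$. For priors $(p,1-p)$ the min-max error lies between $2\min\{p,1-p\}P_n$ and $2P_n$, so a fixed prior only shifts $L$ by a constant.

Let $\mathcal C_{i,n}$ be the convex hull of $\{\rho^{\otimes n}:\rho\in\D_i\}$. By \cite[Propositions 5 and 7, Lemma 6]{SPJ26}, $P_n$ is non-increasing in $n$ and
\begin{equation}\label{eq:minimax}
P_n=\max_{\sigma_i\in\mathcal C_{i,n}}\err(\sigma_1,\sigma_2)\le\tfrac12F_n,\qquad\text{where } F_n:=\max_{\sigma_i\in\mathcal C_{i,n}}F(\sigma_1,\sigma_2).
\end{equation}
The bounds of that paper rest on the following inequalities.
\begin{theorem}[\cite{SPJ26}]\label{th:known}
We have $n^*(\delta)\ge\ln(\frac1{4\delta})/(-2\ln F_{\max})$ and
\begin{equation}\label{eq:known}
F_n\le\min\Bigl\{\sqrt{|\D_1||\D_2|},\ \tbinom{n+d^2-1}{n}\Bigr\}F_{\max}^n .
\end{equation}
\end{theorem}

\begin{definition}[Worst-Case Sample Complexity]
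A \emph{$(d,r,f)$-instance} is a pair $\D_1,\D_2$ as above such that $F_{\max}\le f$ and every state in $\D_1$ has rank at most $r$. We let $N_{d,r}(f,\delta)$ be the supremum of $n^*(\delta)$ over all $(d,r,f)$-instances, and put $N_d:=N_{d,d}$.
\end{definition}

Throughout, $d\ge2$, $1\le r\le d$, $0<f<1$ and $0<\delta\le1/8$, and we omit the arguments $(f,\delta)$. Theorem~\ref{th:known}, applied to two pure states with overlap $f$, gives
\begin{equation}\label{eq:twopoint}
N_{d,r}\ge L/(6\ell).
\end{equation}

\subsection{Schur--Weyl Duality and Random Purification}
We recall some standard representation theory \cite{FH91,Mac95}. In a fixed basis, every $d\times d$ matrix $X$ satisfies $X^{\otimes n}=\bigoplus_\lambda\pi_\lambda(X)\otimes I_{g_\lambda}$. Here $\lambda$ runs over the partitions of $n$ with at most $d$ rows, and $g_\lambda\le n!/\prod_i\lambda_i!$ counts standard tableaux. The map $\pi_\lambda$ preserves products and adjoints and is irreducible on the unitary group. Its trace is the Schur polynomial $s_\lambda$ of the eigenvalues of $X$. In particular, a unitarily invariant mixture of tensor powers is a scalar on each block. We also use the following facts, where $1^d$ is the all-ones vector of length $d$.
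\begin{itemize}
\item[(S1)] $s_\lambda(x)$ is a sum of monomials, one for each semistandard tableau of shape $\lambda$. It vanishes if $\lambda$ has more rows than $x$ has nonzero entries. If $x_1\ge\dots\ge x_d\ge0$, the largest monomial is $x^\lambda:=\prod_ix_i^{\lambda_i}$.
\item[(S2)] $\sum_\lambda g_\lambda s_\lambda(x)=(\sum_ix_i)^n$ and $\sum_\lambda s_\lambda(1^d)s_\lambda(1^r)=\binom{n+rd-1}{n}$.
\item[(S3)] $\dim\pi_\lambda=s_\lambda(1^d)=\prod_{i<j\le d}\frac{\lambda_i-\lambda_j+j-i}{j-i}=\frac{g_\lambda}{n!}\prod_{(i,j)\in\lambda}(d+j-i)$.
\item[(S4)] The sum of all transpositions of tensor factors acts on block $\lambda$ as the scalar $\sum_{(i,j)\in\lambda}(j-i)$.
\end{itemize}
Finally, we need the random purification channel of Tang, Wright and Zhandry \cite{TWZ25}; see also \cite[Theorem 1.1]{PSTW25}.
\begin{theorem}[\cite{TWZ25}]\label{th:purify}
For all $n$ and $d$ there is a channel that, for every state $\rho$ on $\C^d$, maps $\rho^{\otimes n}$ to $\E\,|\psi\rangle\langle\psi|^{\otimes n}$, where $\psi\in\C^d\otimes\C^d$ is a uniformly random purification of $\rho$.
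\end{theorem}

\section{Main Results: Worst-Case Sample Complexity Bounds}
We begin with two bounds on $F_n$. We then construct hard instances, and finally combine the two directions.

\subsection{Analysis of the Min-max Error Probability}
For a partition $\lambda$ of $n$, let $w_\lambda:=g_\lambda\prod_i(\lambda_i/n)^{\lambda_i}$. Taking $x=\lambda/n$ in (S1) and (S2) shows that $w_\lambda\le1$. Define
\[
S_{n,d,r}:=\sum_{\lambda\text{ with at most }r\text{ rows}}s_\lambda(1^d)\,w_\lambda .
\]
\begin{proposition}\label{prop:root}
Every $(d,r,f)$-instance satisfies $F_n\le\sqrt{S_{n,d,r}}\,f^n$. Moreover,
\begin{equation}\label{eq:S}
S_{n,d,r}\le\tbinom{n+rd-1}{n},\qquad S_{n,d,r}^2\le2^n\tbinom{n+d^2-1}{n},\qquad S_{n,d,r}=O_d\bigl(n^{(2rd-r^2-1)/2}\bigr).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Write $\sigma_i=\E\rho_i^{\otimes n}$ with independent random $\rho_i\in\D_i$, and put $A_\lambda:=\E\pi_\lambda(\rho_1)$ and $B_\lambda:=\E\pi_\lambda(\rho_2)$. By (S1), $A_\lambda=0$ if $\lambda$ has more than $r$ rows, and we omit such $\lambda$. Let $x_1\ge\dots\ge x_d$ be the singular values of $\sqrt{\rho_1}\sqrt{\rho_2}$. Then $\sum_ix_i\le f$, and $\rho_1\rho_2$ has eigenvalues $x_i^2$. By (S1) and the weighted AM--GM inequality,
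\[
g_\lambda s_\lambda(x_1^2,\dots,x_d^2)\le g_\lambda x^\lambda s_\lambda(x)\le f^nw_\lambda s_\lambda(x).
\]
Taking expectations gives $g_\lambda\tr(A_\lambda B_\lambda)\le f^nw_\lambda\E s_\lambda(x)$. Hence
\begin{align*}
F(\sigma_1,\sigma_2)&=\sum_\lambda g_\lambda\|\sqrt{A_\lambda}\sqrt{B_\lambda}\|_1
\le\sum_\lambda g_\lambda\sqrt{s_\lambda(1^d)\tr(A_\lambda B_\lambda)}\\
&\le f^{n/2}\sum_\lambda\sqrt{s_\lambda(1^d)w_\lambda}\,\sqrt{\E g_\lambda s_\lambda(x)}
\le f^{n/2}\sqrt{S_{n,d,r}}\,\Bigl(\E\bigl(\textstyle\sum_ix_i\bigr)^n\Bigr)^{1/2}\le\sqrt{S_{n,d,r}}\,f^n .
\end{align*}
The first inequality compares the trace and Hilbert--Schmidt norms in dimension $s_\lambda(1^d)$. The third uses Cauchy--Schwarz and (S2).

The first bound in \eqref{eq:S} follows from $w_\lambda\le1\le s_\lambda(1^r)$ and (S2). The second follows from Cauchy--Schwarz and (S2), since $n$ has at most $2^n$ partitions. For the third, (S3) gives $s_\lambda(1^d)\le(n+1)^{rd-r(r+1)/2}$. Stirling's formula and $\lambda_1\ge n/r$ give $w_\lambda=O_r(\prod_{i=2}^r(\lambda_i+1)^{-1/2})$, so that $\sum_\lambda w_\lambda=O_r(n^{(r-1)/2})$.
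\end{IEEEproof}

For $r=d$, the prefactor is $O_d(n^{(d^2-1)/4})$, the fourth root of the binomial in \eqref{eq:known}. Bounding $\tr\pi_\lambda(\rho_1\rho_2)$ through the fidelity is an idea from the tomography analysis of Haah et al.\ \cite{HHJWY17}. The growth rate of $S_{n,d,d}$ is the one found by Hayashi for the universal approximation of tensor powers \cite{Hay10}.

Inverting Proposition~\ref{prop:root}, or \eqref{eq:known}, loses a factor $\ln\frac1{1-f}$ in the dimension term as $f\to1$. The next bound avoids this loss, because its prefactor depends on neither $n$ nor $f$.
\begin{proposition}\label{prop:local}
For every $(d,r,f)$-instance and every $z\in(0,1/3)$,
\[
F_n\le(56/z)^{4rd}f^{(1-3z)n}.
\]
\end{proposition}
\begin{IEEEproof}
Suppose first that $f<1/2$. The negative binomial series gives $\binom{n+rd-1}{n}\le e^{zn}(1-e^{-z})^{-rd}\le e^{zn}(2/z)^{rd}$. Since $\ell>1/2$, Proposition~\ref{prop:root} yields $F_n\le(2/z)^{rd/2}f^{(1-z)n}$, which is enough.

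Now let $f\ge1/2$, $\epsilon:=1-f^2$ and $\eta:=z\sqrt\epsilon$. Let $\mathcal A,\mathcal B\subset\C^d\otimes\C^d$ be the sets of all purifications of states in $\D_1$ and $\D_2$, respectively. For unit vectors put $\Delta(a,b):=\sqrt{1-|\langle a|b\rangle|^2}$. By Uhlmann's theorem, $\Delta^2\ge\epsilon$ on $\mathcal A\times\mathcal B$. By Theorem~\ref{th:purify} and monotonicity of the fidelity, it suffices to bound $F(\tau_1,\tau_2)$, where $\tau_1$ and $\tau_2$ are mixtures of $n$-th tensor powers of vectors in $\mathcal A$ and $\mathcal B$.

Choose a maximal family $\{a_j\}\subset\mathcal A$ with pairwise distances $\Delta>\eta$. Appendix~\ref{app:count} shows that, for every unit vector $b$ and every $R\ge\eta$,
\begin{equation}\label{eq:count}
\#\{j:\Delta(a_j,b)\le R\}\le(36R/\eta)^{8rd}.
\end{equation}
Define the positive definite operators
\[
T_j:=\bigl(|a_j\rangle\langle a_j|+z(I-|a_j\rangle\langle a_j|)\bigr)^{\otimes n},\qquad T:=\sum_jT_j .
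\]
H\"older's inequality for the product $(\sqrt{\tau_1}T^{-1/2})(T^{1/2}\sqrt{\tau_2})$ gives $F(\tau_1,\tau_2)^2\le\tr(\tau_1T^{-1})\tr(\tau_2T)$.

By maximality, each $a\in\mathcal A$ has $\Delta(a,a_j)\le\eta$ for some $j$. Since $T^{-1}\preceq T_j^{-1}$, we obtain $\tr(\tau_1T^{-1})\le(1+\eta^2/z)^n\le e^{nz\epsilon}$.

Next fix $b\in\mathcal B$ and put $u:=1-(1-z)\epsilon$. Group the indices $j$ by the integer $i\ge1$ for which $i\epsilon\le\Delta(a_j,b)^2<(i+1)\epsilon$. By \eqref{eq:count} and $i+1\le2^i$, group $i$ has at most $(36/z)^{8rd}2^{4rdi}$ members. Each member satisfies $1-(1-z)\Delta(a_j,b)^2\le u^i$ by Bernoulli's inequality. Therefore
\[
\langle b^{\otimes n}|T|b^{\otimes n}\rangle=\sum_j\bigl(1-(1-z)\Delta(a_j,b)^2\bigr)^n\le(36/z)^{8rd}\sum_{i\ge1}(2^{4rd}u^n)^i .
\]
If $2^{4rd}u^n\le1/2$, summing the series gives
\[
F(\tau_1,\tau_2)^2\le2(36\sqrt2/z)^{8rd}u^ne^{nz\epsilon}\le(56/z)^{8rd}(ue^{z\epsilon})^n .
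\]
Otherwise the middle expression exceeds $1$, so the same bound holds. Finally, $u=f^2+z\epsilon$ gives $ue^{z\epsilon}\le f^2e^{z(f^{-2}-f^2)}$, and $f^{-2}-f^2=2\sinh2\ell\le6\ell$ for $\ell\le\ln2$.
\end{IEEEproof}

Summing over distance shells follows the local entropy method of Le Cam and Birg\'e \cite{LeCam73,Birge83}. Only $\mathcal A$ is discretized, which is why $\D_2$ needs no rank assumption.

\subsection{Lower Bounds on Sample Complexity}
We first record three ways to transform an instance.
\begin{lemma}\label{lem:ops}
Consider an instance in dimension $q$ with $F_{\max}\le\theta$ and error probabilities $P_k$, and let $t,u\in[0,1]$.
\begin{itemize}
\item[(i)] Replacing each $\rho$ by $t\rho\oplus(1-t)$ gives an instance in dimension $q+1$ with fidelity at most $1-t+t\theta$. Its $n$-copy error is at least $\Pr[\Bin(n,t)\le k]\,P_k$ for every $k\ge0$.
\item[(ii)] Replacing $\rho_1\in\D_1$ by $u\rho_1\oplus(1-u)\oplus0$ and $\rho_2\in\D_2$ by $u\rho_2\oplus0\oplus(1-u)$ gives an instance in dimension $q+2$ with fidelity at most $u\theta$. Its $n$-copy error is at least $u^nP_n$.
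\item[(iii)] If $q\lceil q/r\rceil\le d$, then $N_{d,r}\ge N_q$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The fidelity bounds follow from additivity over direct sums. For (i), take mixing measures that attain $P_k$ in \eqref{eq:minimax}. The new $n$-copy mixtures are block diagonal according to which copies lie in $\C^q$. The number $j$ of these copies has law $\Bin(n,t)$ under both hypotheses. For $j\le k$, the normalized blocks are marginals of the original $k$-copy mixtures, so their Helstrom error is at least $P_k$. For (ii), keep only the block in which all copies lie in $\C^q$.

For (iii), take all purifications in $\C^q\otimes\C^q$ of the states of an instance. Embed the second factor in $\C^{\lceil q/r\rceil}\otimes\C^r$ and trace out $\C^r$. The new states have rank at most $r$ and extend the old ones, so $F_{\max}$ does not increase. The channel of Theorem~\ref{th:purify}, followed by this embedding and partial trace, maps each old set $\mathcal C_{i,n}$ into the new one. By \eqref{eq:minimax}, $P_n$ does not decrease.
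\end{IEEEproof}

Part (iii) adapts the transfer of lower bounds from mixed states to purifications in \cite{CWZ24}. Our first hard instance is a randomly labelled packing, a familiar device in learning theory. Its analysis uses the dimension of the symmetric subspace of the purifications, as in \cite[Theorem 6.2]{Kva26}.
\begin{lemma}\label{lem:split}
Let $G:=\binom{k+qh-1}{k}$. Any $16G$ states of rank at most $h$ on $\C^q$ can be split into two sets of equal size with $P_k\ge3/8$.
\end{lemma}
\begin{IEEEproof}
Purify the states in $\C^q\otimes\C^h$, and let $\Psi_1,\dots,\Psi_{16G}$ be the projectors onto the $k$-th tensor powers. They are supported on the symmetric subspace, of dimension $G$. For independent uniform signs $\varepsilon_j$, the operator $X:=\frac1{8G}\sum_{j=1}^{8G}\varepsilon_j(\Psi_{2j-1}-\Psi_{2j})$ satisfies $\E\|X\|_1^2\le G\,\E\|X\|_2^2\le1/4$. Fix signs with $\|X\|_1\le1/2$, and split the states by the sign of their coefficient in $X$. The two uniform mixtures have Helstrom error at least $3/8$, and tracing out the purifying systems cannot reduce it.
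\end{IEEEproof}

\begin{proposition}\label{prop:pack}
Let $0<\theta\le1/2$, let $q,h$ be integers with $1\le h\le\theta^2q/128$, and put
\[
K:=\theta^2qh/16,\qquad k:=\lfloor K/(36\ln(1/\theta))\rfloor .
\]
There is a $(q,h,\theta)$-instance with at most $e^K$ states and $P_k\ge3/8$.
\end{proposition}
\begin{IEEEproof}
Let $\rho_\psi$ denote the first marginal of a unit vector $\psi\in\C^q\otimes\C^h$. By Uhlmann's theorem, $F(\rho_\psi,\rho_\phi)$ is the maximum of $|\langle\psi|I\otimes U|\phi\rangle|$ over $\|U\|_\infty\le1$. This is at most twice the maximum over a $1/2$-net with at most $5^{2h^2}$ elements. For Haar-random $\psi$ and $\|v\|\le1$, we have $\Pr[|\langle\psi|v\rangle|>\theta/2]\le(1-\theta^2/4)^{qh-1}\le e^{-2K}$. Since $K\ge8h^2$, it follows that
\[
\Pr[F(\rho_\psi,\rho_\phi)>\theta]\le e^{4h^2-2K}\le e^{-K}
\]
for each fixed $\phi$. By the union bound, we can greedily choose any number $M\le e^K$ of such states with pairwise fidelities at most $\theta$.

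It remains to check that $16G\le e^K$ in Lemma~\ref{lem:split}. For $y:=\theta^2/128$ we have $G\le y^{-k}(1-y)^{-qh}$, so $\ln G\le9k\ln(1/\theta)+2qhy\le K/2$. Also $\ln16\le K/2$.
\end{IEEEproof}

The second hard instance sets the maximally mixed state against flat states of lower rank. This pair was studied at constant error in \cite{CHW07,OW15}. We attach weights to it so that the two kinds of error balance when they are exponentially small.
\begin{proposition}\label{prop:flat}
Let $1\le h\le q$ and $k\ge1$ be integers. Suppose that $w>0$ satisfies one of the following conditions:
\begin{itemize}
\item[(a)] $w\le hq/(2h^2+k)$;
\item[(b)] $q=2h$, $k\ge h^2$ and $w^k\le(1+k/(4h^2))^{h^2/24}$.
\end{itemize}
Let $\theta>0$ be such that $a:=\theta q/(h\sqrt w)\le1$ and $b:=\theta\sqrt w\le1$. Then some instance in dimension $q+2$ has $F_{\max}=\theta$ and $P_k\ge b^k/4$.
\end{proposition}
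\begin{IEEEproof}
Let $\D_1$ consist of the states $\frac bhE\oplus(1-b)\oplus0$, where $E$ is a rank-$h$ projector on $\C^q$. Let $\D_2:=\{\frac aqI_q\oplus0\oplus(1-a)\}$. Every pair has fidelity $\sqrt{abh/q}=\theta$.

Take $E$ uniformly random and restrict both $k$-copy mixtures to $(\C^q)^{\otimes k}$. Both are scalars on each Schur--Weyl block. For $\lambda$ with at most $h$ rows, put
\[
p_\lambda:=g_\lambda s_\lambda(1^h)h^{-k},\qquad W_\lambda:=s_\lambda(1^q)/s_\lambda(1^h).
\]
Then $p$ is a probability distribution, and the two mixtures have traces $b^kp_\lambda$ and $b^kp_\lambda W_\lambda/w^k$ on block $\lambda$. So it suffices to prove that $W_\lambda\ge w^k$ with $p$-probability at least $1/2$.

Let $Z_\lambda:=\sum_{(i,j)\in\lambda}(h+j-i)$, a sum of positive terms. Each transposition has expectation $1/h$ in $(I_h/h)^{\otimes k}$, so (S4) gives $\E_pZ_\lambda=kh+\binom k2/h$. By Markov's inequality, $Z_\lambda\le k(2h^2+k)/h$ with probability at least $1/2$. Fix such a $\lambda$.

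In case (a), the second formula in (S3) and convexity of $x\mapsto\ln(1+(q-h)/x)$ give
\[
W_\lambda=\prod_{(i,j)\in\lambda}\Bigl(1+\frac{q-h}{h+j-i}\Bigr)\ge\Bigl(1+\frac{(q-h)h}{2h^2+k}\Bigr)^k\ge w^k .
\]
In case (b), we have $\sum_i\lambda_i^2\le2Z_\lambda\le6k^2/h$. The rows of length at least $k/(2h)$ contain at least $k/2$ boxes, so by Cauchy--Schwarz there are at least $h/24$ of them. The first formula in (S3) gives
\[
W_\lambda=\prod_{i\le h<j\le2h}\Bigl(1+\frac{\lambda_i}{j-i}\Bigr)\ge\prod_{i\le h}\Bigl(1+\frac{\lambda_i}{2h}\Bigr)^h\ge\Bigl(1+\frac k{4h^2}\Bigr)^{h^2/24}\ge w^k,
\]
as required.
\end{IEEEproof}

We can now prove the lower bounds for the two ranges of $f$.
\begin{theorem}\label{th:lbhigh}
There are universal constants $c>0$ and $d_0$ such that, for $d\ge d_0$ and $f\ge1/2$,
\begin{equation}\label{eq:lbhigh}
N_{d,r}\ge\frac{L+c\,rd\ln(2+L/(rd))}{\ell}.
\end{equation}
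Moreover, some $(d,d,f)$-instance with at most $e^{d^2}$ states has $n^*(\delta)\ge(L+cd^2)/\ell$.
\end{theorem}
\begin{IEEEproof}
In this proof, ``large'' means larger than a universal constant.

\emph{Step 1: the finite instance.} Apply Proposition~\ref{prop:pack} with $\theta=1/2$, $q=d-3$ and $h=\lfloor q/512\rfloor$. For large $d$, this gives at most $e^{d^2}$ states and $P_k\ge3/8$ with $k=\Omega(d^2)$. Put
\[
n:=\lfloor(L-\ln4+k/8)/\ell\rfloor\ge1,\qquad t:=\min\{1,k/(4n)\},\qquad u:=(4\delta)^{1/n}.
\]
Apply Lemma~\ref{lem:ops}(i) and then (ii). Markov's inequality gives $\Pr[\Bin(n,t)\le k]\ge3/4$, so the new $n$-copy error is at least $4\delta\cdot\frac34\cdot\frac38>\delta$. The new fidelity is at most $u(1-t/2)$. If $t=1$, this is at most $1/2\le f$. Otherwise it is at most $ue^{-t/2}=e^{-(L-\ln4+k/8)/n}\le f$. Thus $n^*(\delta)\ge n+1$. This proves the last claim, and also \eqref{eq:lbhigh} when $r=d$ and $L\le2d^2$.

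\emph{Step 2: $r=d$ and $L>2d^2$.} Put $h:=\lfloor(d-3)/2\rfloor$ and
\[
n:=\Bigl\lfloor\frac1\ell\Bigl(L+\frac{h^2}{100}\ln\Bigl(1+\frac L{8h^2}\Bigr)\Bigr)\Bigr\rfloor,\qquad\nu:=\frac{1-f}f\in[\ell,1],\qquad x:=n\nu,\qquad y:=1+\frac x{8h^2}.
\]
For large $d$ we have $x\ge n\ell\ge L\ge8h^2$, and so $y\ge2$. By Chebyshev's inequality, $\Bin(n,\nu)$ lies in $[x/2,3x/2]$ with probability at least $1/2$. Hence some integer $k\ge x/2$ satisfies $\Pr[\Bin(n,\nu)=k]\ge1/(4x)$.

Apply Proposition~\ref{prop:flat}(b) with this $k$, with $\theta=1/2$ and with $w:=y^{h^2/(24k)}$. The hypotheses hold because $y\le1+k/(4h^2)$ and $1\le w\le e^{1/96}$. Then apply Lemma~\ref{lem:ops}(i) with $t=2(1-f)$. The resulting instance has dimension $2h+3\le d$ and fidelity at most $f$. Its $n$-copy error is at least
\[
\binom nkt^k(1-t)^{n-k}\,\frac{2^{-k}y^{h^2/48}}4=f^n\Pr[\Bin(n,\nu)=k]\,\frac{y^{h^2/48}}4\ge f^n\,\frac{y^{h^2/48-1}}{128h^2}\ge f^ny^{h^2/96}>\delta .
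\]
The three inequalities use, in order, $x\le8h^2y$, that $h$ is large, and the definition of $n$ together with $x\ge L$. So $N_d\ge n+1$. Since $(1+L/(8h^2))^2\ge(1+L/(2d^2))^2\ge2+L/d^2$, this proves \eqref{eq:lbhigh}.

\emph{Step 3: general $r$.} Let $q:=\lfloor\sqrt{rd}/2\rfloor$, which is large when $d$ is. Then $q\lceil q/r\rceil\le q^2/r+q\le d$ and $rd/16\le q^2\le rd$. Now combine Lemma~\ref{lem:ops}(iii) with the bound already proved for $N_q$.
\end{IEEEproof}

\begin{theorem}\label{th:lblow}
Let $f\le1/2$ and $\kappa:=\min\{rdf^2,d^2f^4\}$. Then $N_{d,r}=\Omega((\kappa+L)/\ell)$. If $r=d$ and $L\ge\kappa$, then also
\begin{equation}\label{eq:lblow}
N_d\ge\frac L{6\ln(2+L/\kappa)}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
If $df^2<128$, then $\kappa=O(1)$ and the first claim follows from \eqref{eq:twopoint}. Otherwise apply Proposition~\ref{prop:pack} with $q=d$, $\theta=f$ and $h=\min\{r,\lfloor df^2/128\rfloor\}$. Then $K\ge\kappa/4096$ and $N_{d,r}\ge K/(36\ell)$. Together with \eqref{eq:twopoint}, this gives the first claim.

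For the second claim, $\kappa=d^2f^4$. If $L>d^2/16$, then $2+L/\kappa\ge2+f^{-4}/16\ge1/f$, and \eqref{eq:twopoint} suffices. So assume $L\le d^2/16$. Let $k$ be the integer part of the right side of \eqref{eq:lblow}; we may assume $k\ge1$. Put
\[
q:=d-2,\qquad h:=\lceil\sqrt L\rceil,\qquad w:=q/(3h),\qquad\theta:=\min\{f,\sqrt{h/(3q)}\}.
\]
Since $L>2$, we have $h\le2\sqrt L\le d/2\le q$ and $k\le h^2$. Thus Proposition~\ref{prop:flat}(a) applies, with $a=\theta\sqrt{3q/h}\le1$ and
\[
b=\min\{f\sqrt{q/(3h)},1/3\}\ge\tfrac14(\kappa/L)^{1/4}>(2+L/\kappa)^{-2}.
\]
It gives $P_k>e^{-L/3}/4\ge\delta$, so $N_d\ge k+1$.
\end{IEEEproof}

\subsection{Upper Bounds on Sample Complexity}
We now invert the bounds on $F_n$ and compare the results with the lower bounds.

\subsubsection{Uncertainty Sets of High Fidelity}
The following is our main result.
\begin{theorem}\label{th:high}
For all $d,r,f$ and $\delta$,
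\begin{equation}\label{eq:ubhigh}
N_{d,r}\le\biggl\lceil\frac{L+8rd\ln\bigl(400(1+L/(rd))\bigr)}\ell\biggr\rceil .
\end{equation}
Consequently, uniformly over $d\ge d_0$, $1\le r\le d$, $1/2\le f<1$ and $0<\delta\le1/8$,
\[
N_{d,r}(f,\delta)=\frac{\ln(1/\delta)+\Theta\Bigl(rd\,\ln\bigl(2+\frac{\ln(1/\delta)}{rd}\bigr)\Bigr)}{-\ln f}.
\]
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:minimax} and Proposition~\ref{prop:local}, $P_n\le\delta$ once $n\ell\ge(L+4rd\ln(56/z))/(1-3z)$. Take $z:=\frac16(1+L/(rd))^{-1}$. Then $1/(1-3z)\le1+6z\le2$ and $6zL\le rd$. The threshold is therefore at most $L+rd+8rd\ln(336(1+L/(rd)))$, and $336e^{1/8}<400$ gives \eqref{eq:ubhigh}. For $f\ge1/2$, rounding adds at most $\ln2$ to the numerator, and Theorem~\ref{th:lbhigh} is the matching bound.
\end{IEEEproof}

Thus, for $f\ge1/2$, the estimate $n^*(\delta)=O(L/\ell)$ holds uniformly over all instances if and only if $L=\Omega(rd)$.

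\subsubsection{Uncertainty Sets of Bounded Cardinality}
The same arguments close the gap between the bounds of \cite{SPJ26} for sets of at most $m$ states.
\begin{theorem}\label{th:finite}
Let $f\ge1/2$, $d\ge2$ and $m\ge1$. The largest value of $n^*(\delta)$ over $(d,d,f)$-instances with $|\D_1|,|\D_2|\le m$ is
\[
\Theta\Bigl(\frac{\ln(1/\delta)+\min\{\ln m,d^2\}}{-\ln f}\Bigr).
\]
\end{theorem}
\begin{IEEEproof}
The upper bound follows from \eqref{eq:known} and \eqref{eq:ubhigh}, using $d^2\ln(1+L/d^2)\le L$. For the lower bound, let $q:=\min\{d,\lfloor\sqrt{\ln m}\rfloor\}$. If $q\ge d_0$, use the finite instance of Theorem~\ref{th:lbhigh} in dimension $q$. Otherwise $\min\{\ln m,d^2\}=O(1)$, and the two states in \eqref{eq:twopoint} suffice.
\end{IEEEproof}

\subsubsection{Uncertainty Sets of Low Fidelity}
For small $f$, the fourth root in Proposition~\ref{prop:root} changes the order of the sample complexity.
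\begin{theorem}\label{th:low}
Let $f\le1/2$ and $\kappa=\min\{rdf^2,d^2f^4\}$. Then
\begin{equation}\label{eq:ublow}
N_{d,r}\le\biggl\lceil\max\Bigl\{\frac{10L}\ell,\ \frac{96(\kappa+L)}{\ln(2+L/\kappa)}\Bigr\}\biggr\rceil .
\end{equation}
This bound is always tight up to a factor $O(\ell)$. If $L\ge d^2f^4$, then
\[
N_d=\Theta\Bigl(1+\frac L\ell+\frac L{\ln(2+L/(d^2f^4))}\Bigr).
\]
\end{theorem}
\begin{IEEEproof}
Let $n$ be the right side of \eqref{eq:ublow} and put $v:=2+L/\kappa$. Since $\ln v\le(v-1)/\sqrt v$, we have $n\ge96\kappa\sqrt v$. Hence $\beta:=\max\{f^2,24\kappa/n\}$ satisfies $\beta\le1/4$ and $\ln(1/\beta)\ge\min\{2\ell,\frac12\ln v\}$. In particular, $n\ln(1/\beta)\ge20L$.

Proposition~\ref{prop:root} and the estimate $\binom{n+j-1}n\le(e+ej/n)^n$ give
\[
F_n\le\min\bigl\{(ef^2+e\,rdf^2/n)^{n/2},\ (2ef^4+2e\,d^2f^4/n)^{n/4}\bigr\}.
\]
One of the two bases is at most $ef^2+6\kappa/n\le3\beta\le\beta^{1/5}$. Thus $P_n\le\beta^{n/20}\le\delta$. The tightness claims follow from Theorem~\ref{th:lblow} and $N_{d,r}\ge1$.
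\end{IEEEproof}

At constant error, Theorem~\ref{th:low} gives $O(1+d^2f^4)$ copies. Direct inversion of \eqref{eq:known} gives $O(1+d^2f)$, and tomography gives $O(d^2)$.

\begin{remark}\label{rem:gap}
We do not close the factor $\ln(1/f)$ that remains at constant error as $f\to0$. By Lemma~\ref{lem:split}, a family of unit vectors in $\C^d$ with pairwise overlaps at most $f$ has fewer than $16\binom{n+d-1}n$ members, where $n=N_{d,1}(f,1/8)$. If $\limsup_{d\to\infty}N_{d,1}(f,1/8)/d$ were $o(f^2)$, then binary codes with all relative distances in $[\frac{1-f}2,\frac{1+f}2]$ would have rate $o(f^2\ln(1/f))$. This would improve the order of the linear programming bound \cite{MRRW77}, which the recent refinement \cite{AG26} leaves unchanged.
\end{remark}

\section{The Second-Order Term at Fixed Dimension}
We now fix $d$ and $f$ and let $\delta\to0$. The correction term in Theorem~\ref{th:high} is then of order $\ln L$, and its coefficient is set by the power of $n$ in front of $f^n$. Bayesian error asymptotics for particular regions of qubit states appear in \cite{Fei26}. We show that testing for the maximally mixed state nearly attains the power in Proposition~\ref{prop:root}.

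\begin{proposition}\label{prop:mixed}
Let $d\ge3$ and $2\sqrt{d-1}/d<f<1$. For $\D_1=\{I/d\}$ and $\D_2=\{\rho:F(I/d,\rho)\le f\}$, as $n\to\infty$,
\[
P_n=\Omega_{d,f}\bigl(n^{(d^2-5)/4}f^n\bigr).
\]
\end{proposition}
\begin{IEEEproof}
We average over a $(d-3)$-dimensional family of spectra for which the two errors have the same exponent, and count the Schur--Weyl blocks on which the mixtures overlap. Appendix~\ref{app:mixed} gives the full argument.
\end{IEEEproof}

\begin{theorem}\label{th:second}
For $d$ and $f$ as in Proposition~\ref{prop:mixed}, as $\delta\to0$,
\[
\frac{d^2-5}4\ln L-O_{d,f}(1)\ \le\ \ell\,N_d-L\ \le\ \frac{d^2-1}4\ln L+O_{d,f}(1).
\]
\end{theorem}
\begin{IEEEproof}
By Proposition~\ref{prop:root}, $P_n=O_d(n^{(d^2-1)/4}f^n)$ for every instance. This is at most $\delta$ for $n=\lceil(L+\frac{d^2-1}4\ln L+C)/\ell\rceil$, where $C$ depends only on $d$ and $f$. Conversely, $n=N_d$ gives error at most $\delta$ on the instance of Proposition~\ref{prop:mixed}. Taking logarithms and using $n\ge L/(6\ell)$ yields the lower bound.
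\end{IEEEproof}

The hypothesis covers every $f\ge1/2$ once $d\ge15$. For comparison, \eqref{eq:known} gives the coefficient $d^2-1$ in the upper bound.

\section{Conclusion}
For fidelity at least $1/2$, we determined the worst-case sample complexity of composite QHT in terms of dimension, rank and error level, with the exact leading coefficient and the order of the correction term. We also determined its order for sets of bounded cardinality. For smaller fidelity, we showed that the effective dimension drops from $d^2$ to $d^2f^4$. The factor $\ln(1/f)$ in Remark~\ref{rem:gap} and the exact coefficient in Theorem~\ref{th:second} remain open.

\appendix
\subsection{Proof of the Counting Bound \eqref{eq:count}}\label{app:count}
We use the standard covering argument for low-rank matrices \cite{CP11}. Let $J:=\{j:\Delta(a_j,b)\le R\}$, which we may assume nonempty, and fix $j_0\in J$. Choose the phases of the $a_j$ so that $\langle b|a_j\rangle\ge0$. For $j\in J$ we then have $\|a_j-b\|\le\sqrt2R$, and so $\|a_j-a_{j_0}\|\le3R$. For distinct indices, $\|a_j-a_{j'}\|\ge\Delta(a_j,a_{j'})>\eta$.

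Viewed as a $d\times d$ matrix, $a_j-a_{j_0}$ has rank at most $2r$. It therefore equals $3R\,V_jW_j$ with $V_j\in\C^{d\times2r}$, $W_j\in\C^{2r\times d}$, $\|V_j\|_\infty\le1$ and $\|W_j\|_2\le1$. For $\xi:=\eta/(12R)$, each of these two unit balls has a $\xi$-net with at most $(3/\xi)^{4rd}$ points. Rounding $V_j$ and $W_j$ to the nets changes $3R\,V_jW_j$ by at most $6R\xi=\eta/2$ in Hilbert--Schmidt norm. Distinct indices are thus rounded to distinct pairs, and $|J|\le(36R/\eta)^{8rd}$.

\subsection{Proof of Proposition~\ref{prop:mixed}}\label{app:mixed}
Here all constants may depend on $d$ and $f$. For a probability vector $y\in\mathbb R^d$, let $H(y)$ be its Shannon entropy and let $Q(y):=\sum_iy_i^2$. Put $Q_0:=1/(df^2)>1/d$ and $H_0:=\ln(df)$. If $Q(y)=Q_0$, then $\mu_i(y):=df^2y_i^2$ is a probability vector, and every state with spectrum $\mu(y)$ has fidelity exactly $f$ with $I/d$. Let $\mathcal Y$ be the set of probability vectors with $y_1>\dots>y_d>0$.

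\emph{Step 1: some $y^*\in\mathcal Y$ has $Q(y^*)=Q_0$ and $H(y^*)=H_0$.} For an integer $1\le k<df^2$, put $\alpha:=k/d$. The function $\beta\mapsto\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}$ decreases from $1$ to $\sqrt\alpha$ on $[\alpha,1]$. Let $\beta\in(\alpha,1)$ be the point where it equals $f$. Let $\mu$ have $k$ entries $\beta/k$ followed by $d-k$ entries $(1-\beta)/(d-k)$, and put $y_i:=\sqrt{\mu_i/d}/f$. Then $y$ is a positive, non-increasing, non-uniform probability vector with $Q(y)=Q_0$. Moreover,
\[
2f\bigl(H_0-H(y)\bigr)=\sum_i\sqrt{\mu_i/d}\,\ln(d\mu_i)=(\beta-\alpha)\Bigl[\varphi\Bigl(\frac\beta\alpha\Bigr)-\varphi\Bigl(\frac{1-\alpha}{1-\beta}\Bigr)\Bigr],\qquad\varphi(v):=\frac{\sqrt v\ln v}{v-1}.
\]
Since $\varphi(e^{2t})=t/\sinh t$ is strictly decreasing for $t>0$, this expression has the sign of $\alpha+\beta-1$.

For $k=1$, the hypothesis reads $f>2\sqrt{\alpha(1-\alpha)}$, so $\beta<1-\alpha$. Call the resulting vector $y^-$. For $k=\lceil df^2\rceil-1\ge2$, we have $f^2<2\alpha$. Then either $\alpha\ge1/2$ or $f<2\sqrt{\alpha(1-\alpha)}$, and in both cases $\beta>1-\alpha$. Call this vector $y^+$. Thus $H-H_0$ has opposite signs at $y^-$ and $y^+$.

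Since $y_1^\pm>Q(y^\pm)=Q_0$, some $v\in\mathcal Y$ near $(1,0,\dots,0)$ has $\langle v,y^\pm\rangle>Q_0$. By Cauchy--Schwarz, $Q\ge Q_0$ on the segments from $y^-$ to $v$ and from $v$ to $y^+$. Move each point of these segments straight towards the uniform vector until $Q=Q_0$. This gives a continuous path from $y^-$ to $y^+$ in $\{Q=Q_0\}$ whose interior lies in $\mathcal Y$. The intermediate value theorem provides $y^*$.

\emph{Step 2: the mixture.} A nonzero function $c_0+c_1t+c_2\ln t$ has at most two positive zeros, and $y^*$ has $d\ge3$ distinct entries. Hence the gradients of $\sum_iy_i$, $Q$ and $H$ are linearly independent at $y^*$. By the inverse function theorem, there is a smooth bi-Lipschitz chart
\[
y\mapsto\bigl(H(y)-H_0,\ Q(y)-Q_0,\ \zeta(y)\bigr),\qquad\zeta(y)\in\mathbb R^{d-3},
\]
from a neighbourhood $\mathcal U$ of $y^*$, with closure in $\mathcal Y$, onto a cube $(-\gamma,\gamma)^{d-1}$. Let $Y$ be the random point whose first two coordinates are zero and whose coordinate $\zeta$ is uniform. Let $\rho\in\D_2$ have spectrum $\mu(Y)$ and a Haar-random eigenbasis. Both $(I/d)^{\otimes n}$ and $\E\rho^{\otimes n}$ are scalars on each block, so \eqref{eq:minimax} gives
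\begin{equation}\label{eq:blocks}
P_n\ge\frac12\sum_\lambda\min\{p_1(\lambda),p_2(\lambda)\},\qquad p_1(\lambda):=g_\lambda s_\lambda(1^d)d^{-n},\quad p_2(\lambda):=g_\lambda\E s_\lambda(\mu(Y)).
\end{equation}

\emph{Step 3: the overlapping blocks.} Put $\tau:=(d^2-3)/4$. Let $\Lambda$ be the set of partitions $\lambda$ of $n$ for which $\bar\lambda:=\lambda/n$ lies in $\mathcal U$ and
\[
\Bigl|H(\bar\lambda)-H_0+\frac{\tau\ln n}n\Bigr|\le\frac Cn,\qquad|Q(\bar\lambda)-Q_0|\le\frac1{\sqrt n},\qquad\|\zeta(\bar\lambda)\|_\infty\le\frac\gamma2 .
\]
The region with these three widths halved has volume $\Theta(n^{-3/2})$. Each of its points is within $O(1/n)$ of a probability vector in $n^{-1}\mathbb Z^d$. For a sufficiently large constant $C$ and all large $n$, that vector is $\bar\lambda$ for some $\lambda\in\Lambda$. Comparing volumes gives $|\Lambda|=\Omega(n^{d-5/2})$.

Uniformly over $\lambda\in\Lambda$, the row lengths and their differences are $\Theta(n)$. So (S3) and Stirling's formula give
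\[
s_\lambda(1^d)=\Theta(n^{d(d-1)/2}),\qquad g_\lambda=\Theta\Bigl(\frac{n!}{\prod_i\lambda_i!}\Bigr)=\Theta\bigl(n^{-(d-1)/2}e^{nH(\bar\lambda)}\bigr).
\]
By the definition of $\Lambda$, we also have $e^{nH(\bar\lambda)}=\Theta((df)^nn^{-\tau})$. Therefore
\[
p_1(\lambda)=\Theta\bigl(n^{(d-1)^2/2-\tau}f^n\bigr)=\Theta\bigl(n^{\tau-d+2}f^n\bigr).
\]
With probability $\Omega(n^{-(d-3)/2})$, we have $\|\zeta(Y)-\zeta(\bar\lambda)\|_\infty\le n^{-1/2}$. On this event $\|Y-\bar\lambda\|=O(n^{-1/2})$, so the relative entropy $D(\bar\lambda\|Y)$ is $O(1/n)$. By (S1),
\[
s_\lambda(\mu(Y))\ge\mu(Y)^\lambda=(df^2)^ne^{-2nH(\bar\lambda)-2nD(\bar\lambda\|Y)} .
\]
It follows that
\[
p_2(\lambda)=\Omega\bigl(n^{-(d-1)/2-(d-3)/2}(df^2)^ne^{-nH(\bar\lambda)}\bigr)=\Omega\bigl(n^{\tau-d+2}f^n\bigr).
\]
Summing over $\Lambda$ in \eqref{eq:blocks} gives $P_n=\Omega(n^{\tau-1/2}f^n)=\Omega(n^{(d^2-5)/4}f^n)$.
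\end{document}
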